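# Limits of TD Robustness: The Worst-Case Disagreement of Continuous Training Strategies Under Linear Probing

Claude

*Autonomous unpublished manuscript*

## Abstract

The transferred discrepancy (TD) compares two representations through the predictions of heads fitted on them. Feng et al. observed that better training strategies and wider networks have smaller TD across random seeds, and proposed enforcing this *TD robustness*. In this work, we determine how far it can be enforced in the worst case.

We study least-squares probing on $n$ upstream tasks, with tasks and features in the same $n$-dimensional space. We allow any strategy whose mean probe depends continuously on the labels. The normalized TD between two independent runs never exceeds $1/2$ in expectation. Suppose a strategy of width $p\le n/4$ always comes within $\varepsilon$ of the best representation of width $k$, where $2\le k\le p$. We prove that its expected TD is at least $(6-4\sqrt2)(1-\varepsilon)\approx0.343(1-\varepsilon)$ on some problem, however large $p/k$ is. When no direction carries more than $1/\ell$ of the label energy and $\ell<k$, the optimal worst-case TD is $2(1-\varepsilon)/(1+\sqrt{2-k/p})^2$, up to $O(1/\ell+\ell/p)$. The lower bound comes from a fixed point on a flag manifold. We also find the exact optimum when the tasks occupy a known subspace of at most half the dimension, and when the linear heads are unconstrained. In both cases the optimum tends to zero with $k/p$.

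## 1 Introduction

Much of the practical value of a neural network lies in its representation, which is trained once and reused on many tasks. Training is random, so it is natural to ask whether two runs produce interchangeable representations.

Feng, Zhai, He, Wang and Dong [1] addressed this with the transferred discrepancy (TD): fit a head on each representation and measure how much the predictions differ. They call a training strategy *TD-robust* if independent runs have small TD. In their experiments, helpful augmentations, learning rate decay and larger width all improve TD robustness, and they suggest enforcing it to obtain better features. Their theory concerns two fixed representations, and it leaves open the following question:

*How TD-robust can a training strategy be if it also has to learn?*

A strategy that ignores its data can have zero TD. So can exact principal component analysis (PCA) with a fixed tie-breaking rule, but only because its output jumps under arbitrarily small changes of the labels. We therefore ask for accuracy and for continuity in the mean. Continuity holds for smooth gradient training with full-rank features. It also holds for every algorithm once each run sees its own Gaussian label noise.

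Width is the obvious remedy. Runs disagree when they must choose among equally good features, and a model much wider than its benchmark could keep all the candidates. We show that this remedy fails under linear probing when the upstream tasks can be arbitrary. A continuous strategy may use a quarter of all available dimensions and compete only with the best two features, up to excess error $\varepsilon$. Its expected TD still reaches $0.343(1-\varepsilon)$ on the tasks it was trained on, out of a maximum of $0.5$. For problems with no dominant direction, we give a matching strategy, and so obtain the asymptotically exact trade-off between width, excess error and TD.

We also identify the source of the obstruction. It comes from the combination of least-squares heads with the absence of directions known to be irrelevant. If the heads may be shrunk, or if half of the space is known to contain no task, the optimal disagreement decays with width. We compute it exactly in both cases.

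## 2 Related Work

TD [1] and its ridge counterpart GULP [2] compare given representations. Closest to our question, Eaton et al. [3] bound the squared disagreement of independently trained models for stacking, boosting, neural networks and trees. Several of their bounds use the drop in error when the model size is doubled, so every instance has some size with small disagreement. They also show that their constant is tight for stacking. We fix the strategy first, allow it to be any continuous one, and then choose the instance.

Replicability [4] asks two runs with shared randomness to return the same output, and sample-size lower bounds for replicable PCA appear in [5]. Without shared randomness, Chase, Moran and Yehudayoff [6] locate hard distributions for binary classifiers with the Poincaré–Miranda theorem. Hopkins, Impagliazzo and Ye [7] use the same theorem to obstruct approximate agreement. We take from these works the idea of finding the hard instance as a fixed point. Representations pose a further difficulty, because a feature can be rotated continuously, and deterministically, from useful to useless. To our knowledge, no earlier lower bound on seed disagreement covers all continuous overparameterized representation learners.

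Our constructions use the Fantope projection [8] and the randomized rounding of online PCA [9]. One variance inequality in the proof of Theorem 4 is a special case of optimal unbiased low-rank approximation [10, 11].

## 3 TD Robustness

Tasks and features are vectors in $\mathbb R^n$. In [1] the coordinates are the $n$ data points. Any $n$-dimensional Euclidean space of functions serves equally well, such as the centered vectors on $n+1$ points or the linear functions of an $n$-dimensional input. We write $\|\cdot\|$ for the Frobenius norm and $S_k(\Sigma)$ for the sum of the $k$ largest eigenvalues of $\Sigma$.

An upstream problem is a matrix $Y\in\mathbb R^{n\times n}$ whose rows are tasks, normalized by $\|Y\|=1$. Let $\Sigma=Y^\top Y$, so that $\operatorname{tr}\Sigma=1$. A representation of width $p$ is a matrix $Z\in\mathbb R^{p\times n}$, possibly of rank less than $p$. Least-squares heads predict $YP_Z$, where $P_Z$ is the orthogonal projector onto the row space of $Z$. The TD of [1], summed over the tasks and normalized by the label energy, is
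$$\mathrm{TD}(Z,Z';Y)=\|Y(P_Z-P_{Z'})\|^2 .$$

A *strategy* maps $Y$ and a random seed to $Z$. Its *mean probe* $M(Y)=\mathbb E P_Z$ lies in
$$\mathcal M_p=\{M:0\preceq M\preceq I,\ \operatorname{tr}M\le p\}.$$
Expanding the squares gives the expected error of one run and the expected TD of two independent runs:
$$\mathrm{err}(Y)=1-\operatorname{tr}(\Sigma M),\qquad \overline{\mathrm{TD}}(Y)=2\operatorname{tr}\big(\Sigma(M-M^2)\big)\le\tfrac12. \tag{1}$$

**Accuracy.** The best representation of width $k$ has error $1-S_k(\Sigma)$. A strategy is *$(k,\varepsilon)$-accurate* on a class $\mathcal Y$ if $\mathrm{err}(Y)\le1-S_k(\Sigma)+\varepsilon$ for every $Y\in\mathcal Y$.

**Continuity.** A strategy is *continuous* if $M(Y)$ is continuous in $Y$. No modulus of continuity is required. Each of the following conditions is sufficient.

- For each $Y$ and almost every seed, $Z$ has rank $p$ and is continuous at $Y$. Dominated convergence then applies. This covers any fixed number of stochastic gradient steps on a smooth model whose final features almost surely have full rank.
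- Each run applies an arbitrary measurable algorithm to its own copy of $Y$ plus i.i.d. Gaussian noise of fixed positive variance. The law of the output is then continuous in total variation.

Our object of study is
$$V(\mathcal Y)=\inf\ \sup_{Y\in\mathcal Y}\overline{\mathrm{TD}}(Y),$$
where the infimum is over continuous strategies of width $p$ that are $(k,\varepsilon)$-accurate on $\mathcal Y$. Throughout, $0<\varepsilon<1$.

## 4 Theoretical Limits of TD Robustness

In this section, we state the trade-off between accuracy and TD robustness (4.1) and the fixed-point theorem behind it (4.2). We then solve two variants in which width removes the disagreement (4.3). Proofs are deferred to the appendix.

### 4.1 The Trade-off Between Accuracy and TD Robustness

**Diffuse Problems.** For an integer $\ell\ge1$, let $\mathcal Y_\ell$ be the class of problems with $\Sigma\preceq I/\ell$. The class $\mathcal Y_1$ contains every problem. For large $\ell$, no single direction dominates the labels. Define
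$$g(\rho)=\frac{2}{(1+\sqrt{2-\rho})^2},\qquad 0\le\rho\le1 .$$
This function increases from $g(0)=6-4\sqrt2$ to $g(1)=1/2$.

**Theorem 1.** *Let $1\le\ell<k\le p\le n/4$. Then*
$$(1-\varepsilon)\,g\Big(\frac{k-\ell-1}{p}\Big)\ \le\ V(\mathcal Y_\ell)\ \le\ (1-\varepsilon)\,g\Big(\frac kp\Big)+\frac1{2\ell}.$$

Since $g'\le1/4$, the two sides differ by at most $\frac{\ell+1}{4p}+\frac1{2\ell}$. Theorem 1 therefore determines the optimum asymptotically when $1\ll\ell\ll p$. Two consequences illustrate the result:

- **Effect of width.** Take $\ell=1$ and $k=2$. Every continuous $(2,\varepsilon)$-accurate strategy of width $2\le p\le n/4$ has $\overline{\mathrm{TD}}\ge(6-4\sqrt2)(1-\varepsilon)$ on some problem.
- **Effect of accuracy.** The bound decreases only linearly in $\varepsilon$. In the same range of widths, a guarantee of $\overline{\mathrm{TD}}\le0.1$ on all problems forces a worst-case excess error above $0.7$.

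For a strategy that leaves no important direction unlearned, the bound is close to the ceiling in (1). Call a strategy *$\delta$-saturated* if, for every $Y\in\mathcal Y_1$, adding the best single extra feature reduces its error by at most $\delta$ in expectation.

**Corollary 1.** *Let $p\le n/2$. Every continuous $\delta$-saturated strategy of width $p$ has $\overline{\mathrm{TD}}(Y)\ge\frac12-2\delta$ for some $Y\in\mathcal Y_1$.*

Smoothed PCA (Lemma 1) is continuous and $\delta$-saturated for any chosen $\delta>1/p$. The strategy attaining the upper bound in Theorem 1 behaves differently. It reveals the coordinates of the labels one at a time, and stops as soon as PCA on the revealed part meets the accuracy target.

### 4.2 Locating the Hard Problem

By (1), a unit task that is an eigenvector of $M$ with eigenvalue $c$ has expected TD $2c(1-c)$. We would like to place the labels on such eigenvectors, but $M$ moves when the labels do. It is also insufficient to find tasks that are only partly learned, since a fixed feature at $45^\circ$ to a task explains half of it and causes no disagreement. The next theorem handles both difficulties. Let
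$$\Delta_\ell=\{\Sigma:0\preceq\Sigma\preceq I/\ell,\ \operatorname{tr}\Sigma=1\}.$$

**Theorem 2.** *Let $1\le\ell\le n$, let $M:\Delta_\ell\to\mathcal M_p$ be continuous, and suppose $\frac p{n-\ell+1}\le c<1$. There exist $\Sigma\in\Delta_\ell$ and orthogonal subspaces $F,G$, both invariant under $M(\Sigma)$, such that*
$$\operatorname{range}\Sigma\subseteq F\oplus G,\qquad M(\Sigma)|_F=cI,\qquad M(\Sigma)|_G\preceq cI,\qquad\dim G\le\ell+1 .$$

Thus, apart from at most $\ell+1$ directions, the labels lie in a single eigenspace of the mean probe they induce, and we may prescribe the eigenvalue. Accuracy then limits the label energy in the exceptional space $G$. Optimizing over $c$ produces the function $g$.

### 4.3 When Width Removes the Disagreement

Let $\beta_r=(k-\varepsilon r)_+/p$. The maxima below are over integers $r$.

**Restricted Tasks.** Let $\mathcal Y_T$ be the class of problems whose rows lie in a known subspace $T$ of dimension $d$. Features may still use all of $\mathbb R^n$.

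**Theorem 3.** *If $1\le k\le p\le d\le n/2$, then*
$$V(\mathcal Y_T)=\max_{p\le r\le d}\ 2\beta_r\,\frac pr\Big(1-\frac pr\Big).$$

The optimum is approached by rotating borderline features toward $T^\perp$ before choosing randomly among them. In particular, $V(\mathcal Y_T)=0$ once $p\ge k/\varepsilon$.

**Unconstrained Heads.** Now let the strategy choose its linear heads too, so that it outputs any prediction matrix $\hat Y$ of rank at most $p$. Error means $\mathbb E\|Y-\hat Y\|^2$, disagreement means $\mathbb E\|\hat Y-\hat Y'\|^2$, and continuity refers to $\mathbb E\hat Y$. Let $V^{\rm free}$ be the corresponding minimax disagreement on $\mathcal Y_1$.

**Theorem 4.** *If $1\le k\le p\le n$, then*
$$V^{\rm free}=\max_{p\le r\le n}\ 2\big(1-\sqrt{1-\beta_r}\big)^2\,\frac pr\Big(1-\frac pr\Big).$$

The lower bound in Theorem 4 applies in particular to continuous, accurate strategies with ridge heads. Table 1 compares the three settings. They agree when $p=k$, and then scale as $1$, $k/p$ and $(k/p)^2$.

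**Table 1:** Optimal worst-case disagreement as $\varepsilon\to0$, with $\rho=k/p$ and $n\ge4p$. The first row is the limit for $1\ll\ell\ll p$ with $\ell<k$. The second assumes $2p\le d\le n/2$.

| Setting | Value | $\rho=1$ | $\rho=0.5$ | $\rho=0.1$ | $\rho\to0$ |
|---|---|---|---|---|---|
| Least squares, diffuse problems | $2/(1+\sqrt{2-\rho})^2$ | 0.5 | 0.404 | 0.354 | 0.343 |
| Least squares, restricted tasks | $\rho/2$ | 0.5 | 0.250 | 0.050 | 0 |
| Unconstrained heads | $(1-\sqrt{1-\rho})^2/2$ | 0.5 | 0.043 | 0.001 | 0 |

## 5 Conclusion and Future Work

We have shown that, under least-squares probing with unrestricted tasks, no continuous strategy of width at most $n/4$ is both accurate and uniformly TD-robust. The trade-off is asymptotically exact for diffuse problems. Spare directions and unconstrained heads each change the answer, and both variants have exact solutions.

These are worst-case statements, and they do not contradict the experiments of [1]. Several questions remain open. On the full class $\mathcal Y_1$, as $\varepsilon$ and $k/p$ tend to zero with $k\ge2$, we only locate the optimum between $6-4\sqrt2$ and $1/2$. Our hard problem in Theorem 1 has rank at most $4p$ but is presented as $n$ tasks, and we do not know whether $O(p)$ tasks suffice against every strategy. We also do not treat classification losses, or determine the least number of spare directions needed in Theorem 3.

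## Broader Impact

Agreement between seeds is sometimes used as evidence of representation quality. Our results call for care in two ways: (i) an accurate strategy can be forced to have large TD, so large TD need not indicate poor training; (ii) TD can be lowered by mixing irrelevant directions into the features, so it should be reported together with accuracy.

## A Lower Bounds for Unrestricted Tasks

Write $\Pi_C$ for the Euclidean projection onto a compact convex set $C$. The variational characterization of $\Pi_C$ gives
$$\Sigma=\Pi_C(\Sigma-H)\quad\Longrightarrow\quad\Sigma\text{ minimizes }\langle H,\cdot\rangle\text{ over }C. \tag{2}$$
For a symmetric matrix $A$, we write $A_+$ for its positive part.

### A.1 Proof of Theorem 2

We use two classical facts.

- A continuous self-map of a compact polyhedron has a fixed point if it is homotopic to the identity and the Euler characteristic is nonzero. This is a case of the Lefschetz theorem [12].
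- If $K$ is a maximal torus of $SO(n)$, the Euler characteristic of the compact manifold $\mathcal X=SO(n)/K$ is the order of the Weyl group, and so is positive [13].

Take $K$ to be the group of rotations within the coordinate planes $(1,2),(3,4),\dots$. Let $N_0$ be the diagonal matrix with entries $\lceil i/2\rceil$, $i=1,\dots,n$. It commutes with $K$, so $N_x=QN_0Q^\top$ is well defined for $x=QK\in\mathcal X$. The eigenvalues of $N_x$ are integers in $[1,n]$, each of multiplicity at most two.

For $(x,\Sigma,s)\in\mathcal X\times\Delta_\ell\times[0,n]$, write $N=N_x$ and $M=M(\Sigma)$, and define
$$\Omega=\tfrac1n(NM-MN),\qquad H=M+(N-sI)_+ .$$
Let $\theta_1\le\dots\le\theta_n$ be the eigenvalues of $H$. Since $\Omega$ is skew-symmetric,
$$\Psi(x,\Sigma,s)=\Big(e^{\Omega}x,\ \ \Pi_{\Delta_\ell}(\Sigma-H),\ \ \Pi_{[0,n]}(s+\theta_\ell-c)\Big)$$
is a continuous self-map. Its first component is a step of Brockett's double-bracket flow [14]. The variable $s$ controls how many directions are available to the labels, in the spirit of variable-dimension fixed-point methods [15].

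Multiplying $\Omega$, $H$ and $\theta_\ell-c$ by a common factor in $[0,1]$ gives a homotopy from the identity to $\Psi$. The domain is homeomorphic to the product of $\mathcal X$ with a closed ball, so it is a compact polyhedron with positive Euler characteristic. Hence $\Psi$ has a fixed point $(x,\Sigma,s)$. We examine its three components.

**The matrices $M$ and $N$ commute.** From $e^\Omega x=x$, the matrix $e^\Omega$ commutes with $N$. The operator norm of $\Omega$ is at most $2<\pi$, so the exponential is injective on its spectrum. As $\Omega$ is normal, it is a polynomial in $e^\Omega$, and it too commutes with $N$. Therefore
$$0=\operatorname{tr}\big(M(\Omega N-N\Omega)\big)=\operatorname{tr}\big(\Omega(NM-MN)\big)=-n\|\Omega\|^2 .$$

**The eigenvalue $\theta_\ell$ equals $c$.** If $\theta_\ell>c$, then $s=n$ and $H=M$. This gives $\operatorname{tr}M>(n-\ell+1)c\ge p$, a contradiction. If $\theta_\ell<c$, then $s=0$ and $H\succeq N\succeq I$, which contradicts $c<1$.

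**The range of $\Sigma$ lies where $H\preceq cI$.** Choose a common orthonormal eigenbasis $v_1,\dots,v_n$ of $M$ and $N$, ordered so that $Hv_i=\theta_iv_i$. Put $y_i=v_i^\top\Sigma v_i\in[0,1/\ell]$. By (2), comparing $\Sigma$ with $\frac1\ell\sum_{i\le\ell}v_iv_i^\top$ gives
$$\sum_{i=1}^n(\theta_i-c)\,y_i\le\sum_{i\le\ell}\frac{\theta_i-c}{\ell}.$$
For $i\le\ell$, each term on the left is at least the corresponding term on the right. For $i>\ell$, each term on the left is nonnegative. Thus $y_i=0$, and hence $\Sigma v_i=0$, whenever $\theta_i>c$.

Let $\nu_i$ be the eigenvalue of $N$ on $v_i$. Let $F$ be spanned by the $v_i$ with $\theta_i=c$ and $\nu_i\le s$. Let $G$ be spanned by the remaining $v_i$ with $\theta_i\le c$. Then $\operatorname{range}\Sigma\subseteq F\oplus G$. On $F$ we have $M=H=cI$, and on $G$ we have $M\preceq H\preceq cI$.

It remains to bound $\dim G$. At most $\ell-1$ indices have $\theta_i<c$. Every other basis vector of $G$ satisfies $0<\nu_i-s\le c<1$. At most one integer $\nu_i$ satisfies this, and it has multiplicity at most two. Hence $\dim G\le\ell+1$. ∎

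### A.2 Proof of the Lower Bound in Theorem 1

Put
$$\rho=\frac{k-\ell-1}p,\qquad q=\sqrt{2-\rho},\qquad c=\frac1{1+q}.$$
Then $1-c=qc$ and $1+(1-\rho)c=q$. Also $c\ge\sqrt2-1>\frac13\ge\frac p{n-\ell+1}$.

Given a continuous accurate strategy, apply Theorem 2 to the map $\Sigma\mapsto M(\Sigma^{1/2})$, and take $Y=\Sigma^{1/2}\in\mathcal Y_\ell$. Let $P_F,P_G$ be the projectors onto $F,G$. Set $w=\operatorname{tr}(\Sigma P_F)$ and $u=\operatorname{tr}(\Sigma MP_G)\ge0$. Then $\operatorname{tr}(\Sigma M)=cw+u$. On $F\oplus G$ we have $M-M^2\succeq(1-c)M$, so
$$\overline{\mathrm{TD}}(Y)\ge2(1-c)(cw+u). \tag{3}$$

Since $\operatorname{tr}M\le p$, we have $\dim F\le p/c$. Compress $\Sigma$ to $F$ and take its top $\min\{k-\ell-1,\dim F\}$ eigenvectors. They carry trace at least $\rho cw$. Together with $G$, they span at most $k$ dimensions. By Ky Fan's maximum principle,
$$S_k(\Sigma)\ge1-w+\rho cw .$$
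Accuracy gives $cw+u\ge1-w+\rho cw-\varepsilon$, that is, $qw+u\ge1-\varepsilon$. Since $c\le q$,
$$cw+u\ge\frac cq(qw+u)\ge\frac cq(1-\varepsilon).$$
Substituting into (3) yields $\overline{\mathrm{TD}}(Y)\ge2c^2(1-\varepsilon)=(1-\varepsilon)g(\rho)$. The rank of $Y$ is at most $p/c+\ell+1\le4p$. ∎

### A.3 Proof of Corollary 1

For a projector $P$, the best extra feature reduces the error by
$$\lambda_{\max}\big((I-P)\Sigma(I-P)\big)=\lambda_{\max}\big(Y(I-P)Y^\top\big).$$
By convexity of $\lambda_{\max}$, saturation implies $Y(I-M)Y^\top\preceq\delta I$. Equivalently, $(I-M)^{1/2}\Sigma(I-M)^{1/2}\preceq\delta I$.

Apply Theorem 2 with $\ell=1$ and $c=1/2$, and take $Y=\Sigma^{1/2}$. Each unit eigenvector $v\in G$ of $M$ has eigenvalue at most $1/2$, so $v^\top\Sigma v\le2\delta$. Since $\dim G\le2$, we get $\operatorname{tr}(\Sigma P_F)\ge1-4\delta$. Finally, $M-M^2\succeq\frac14P_F$, so (1) gives $\overline{\mathrm{TD}}(Y)\ge\frac12(1-4\delta)$. ∎

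## B A Matching Strategy for Diffuse Problems

Write $\operatorname{cl}(x)=\min\{1,\max\{0,x\}\}$. In all upper bounds we fix $0<\varepsilon'<\varepsilon$ and $0<\eta\le(\varepsilon-\varepsilon')/(4p)$. At the end we let $\eta\to0$ and then $\varepsilon'\to\varepsilon$.

### B.1 Lemma for Theorem 1

**Lemma 1 (Smoothed PCA).** *Let $A=\sum_i\mu_ie_ie_i^\top$ with orthonormal $e_i$ and $\mu_1\ge\mu_2\ge\dots\ge0$. The matrix $Q_\eta(A)=\Pi_{\mathcal M_p}(A/\eta)$ is continuous in $A$. It equals $\sum_im_ie_ie_i^\top$, where $m_i=\operatorname{cl}((\mu_i-\tau)/\eta)$ for some $\tau\ge0$, and $\sum_im_i=p$ if $\tau>0$. Moreover:*

1. *There is a random index set $R$ with $|R|\le p$ and $\Pr(i\in R)=m_i$.*
2. *$\sum_i\mu_im_i\ge S_p(A)-p\eta$.*
3. *If $\tau=0$, then $\sum_i\mu_im_i(1-m_i)\le p\eta$. If $\tau>0$, then $r=\#\{i:m_i>0\}$ satisfies $r\ge p$ and $\mu_r>\tau$, and*
$$\sum_i\mu_im_i(1-m_i)\le\tau p\Big(1-\frac pr\Big)+p\eta .$$

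*Proof.* Projections onto closed convex sets are continuous. The matrix $Q_\eta(A)$ maximizes $\langle A,M\rangle-\frac\eta2\|M\|^2$ over $\mathcal M_p$. Introducing a multiplier $\tau\ge0$ for the trace constraint reduces this to projecting $(A-\tau I)/\eta$ onto $\{0\preceq M\preceq I\}$. This gives the formula for $m_i$, and complementary slackness gives the trace condition.

Part 1 holds because the polytope $\{m\in[0,1]^n:\sum_im_i\le p\}$ has only 0–1 vertices. Part 2 follows by comparing the objective with its value at the projector onto $e_1,\dots,e_p$. For part 3, note that $m_i<1$ implies $\mu_i<\tau+\eta$. We always have $\sum_im_i(1-m_i)\le p$. When $\sum_im_i=p$, we have $r\ge p$, and Cauchy–Schwarz improves this bound to $p-p^2/r$. ∎

Smoothed PCA outputs the features $\{e_i:i\in R\}$ for $A=\Sigma$. Every omitted eigenvalue is below $\tau+\eta\le1/p+\eta$, which proves the saturation claim in Section 4.1.

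### B.2 Proof of the Upper Bound in Theorem 1

**Construction.** For $t\in[0,n]$, let $D_t$ be the diagonal matrix with entries $\operatorname{cl}(t-i+1)$, and put $\Sigma_t=D_t\Sigma D_t$. The eigenvalues of $\Sigma_t$ are those of $\Sigma^{1/2}D_t^2\Sigma^{1/2}$. They are therefore nondecreasing in $t$ and bounded by the corresponding eigenvalues of $\Sigma$.

Define $t=t(\Sigma)$ by
$$S_p(\Sigma_t)+\eta t/n=(S_k(\Sigma)-\varepsilon')_+ . \tag{4}$$
The left side is jointly continuous, and increases strictly in $t$ from $0$ to $S_p(\Sigma)+\eta$. So the solution is unique and continuous in $\Sigma$.

Apply Lemma 1 to $A=\Sigma_t$ and output $\{e_i:i\in R\}$. The mean probe $M=Q_\eta(\Sigma_t)$ is continuous in $Y$. If $S_k(\Sigma)\le\varepsilon'$, then $M=0$, which is accurate and has zero TD. Assume otherwise, so that $t>0$, and let $j=\lceil t\rceil$. Every $e_i$ with $m_i>0$ has $\mu_i>0$, and is therefore supported on the first $j$ coordinates.

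**Accuracy.** Let $D_t^\dagger$ be the pseudoinverse of $D_t$. For such an $e_i$,
$$e_i^\top\Sigma D_te_i=(D_t^\dagger e_i)^\top\Sigma_te_i=\mu_i\,e_i^\top D_t^\dagger e_i\ge\mu_i .$$
Cauchy–Schwarz gives $\mu_i^2\le(e_i^\top\Sigma e_i)(e_i^\top\Sigma_te_i)$, so $e_i^\top\Sigma e_i\ge\mu_i$. By Lemma 1 and (4),
$$\operatorname{tr}(\Sigma M)\ge S_p(\Sigma_t)-p\eta\ge S_k(\Sigma)-\varepsilon'-(p+1)\eta\ge S_k(\Sigma)-\varepsilon .$$

**Discrepancy.** The matrix $\Sigma_j-\Sigma_t$ vanishes outside row and column $j$, so it has at most one positive eigenvalue. That eigenvalue is at most $1/\ell$, because $\Sigma_j-\Sigma_t\preceq\Sigma_j\preceq I/\ell$. The matrix $M-M^2$ is supported on the first $j$ coordinates and lies between $0$ and $I/4$. Hence
$$\operatorname{tr}\big(\Sigma(M-M^2)\big)=\operatorname{tr}\big(\Sigma_j(M-M^2)\big)\le\sum_i\mu_im_i(1-m_i)+\frac1{4\ell}. \tag{5}$$

If $\tau=0$, the sum is at most $p\eta$. If $\tau>0$, the top $r$ eigenvalues of both $\Sigma_t$ and $\Sigma$ exceed $\tau$. Using (4),
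$$1\ge S_k(\Sigma)+(r-k)\tau\ge\varepsilon'+S_p(\Sigma_t)+(r-k)\tau\ge\varepsilon'+(p+r-k)\tau .$$
Put $x=p/r$ and $\rho=k/p$. Lemma 1 now bounds the sum in (5) by
$$(1-\varepsilon')\frac{x(1-x)}{1+(1-\rho)x}+p\eta .$$
For $c=1/(1+\sqrt{2-\rho})$ we have the identity
$$c^2\big(1+(1-\rho)x\big)-x(1-x)=(x-c)^2,$$
so the fraction is at most $c^2=g(\rho)/2$. In all cases,
$$\overline{\mathrm{TD}}(Y)\le(1-\varepsilon')g(k/p)+\frac1{2\ell}+2p\eta .$$
Taking limits completes the proof. ∎

## C Restricted Tasks and Unconstrained Heads

### C.1 Lemma for Theorems 3 and 4

Let $\Sigma\succeq0$ have trace one on a space of dimension $d\ge p$. Take $\mu_i,e_i,m_i,\tau$ from Lemma 1 with $A=\Sigma$. Define
$$\beta=\frac{(k-\varepsilon'/\mu_p)_+}{p},\qquad b_i=\beta+(1-\beta)\operatorname{cl}\Big(\frac{\mu_i-\mu_p-\eta}\eta\Big),$$
with $\beta=0$ if $\mu_p=0$. Then $b_i\in[\beta,1]$, and $B=\sum_ib_ie_ie_i^\top$ is a continuous function of $\Sigma$.

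**Lemma 2.** *We have $\sum_i\mu_im_ib_i\ge S_k(\Sigma)-\varepsilon$. For every nondecreasing $\psi:[0,1]\to[0,1]$,*
$$\sum_i\mu_im_i(1-m_i)\psi(b_i)\le\max_{p\le r\le d}\psi(\beta_r')\frac pr\Big(1-\frac pr\Big)+p\eta,\qquad\beta'_r=\frac1p\Big(k-\frac{\varepsilon'}{1/r+\eta}\Big)_+ .$$

*Proof.* Lemma 1 gives $\tau\le\mu_p$. Unless $m=(1,\dots,1,0,\dots,0)$ with exactly $p$ ones, we have $m_p<1$, and hence
$$\mu_p<\tau+\eta. \tag{6}$$

Split the first sum as
$$\sum_i\mu_im_ib_i=\mu_p\sum_im_ib_i+\sum_i(\mu_i-\mu_p)m_ib_i .$$
The first term is at least $\mu_p\beta p-p\eta$. This is immediate if $\sum_im_i=p$. Otherwise $\tau=0$, and (6) gives $\mu_p<\eta$, so the claimed bound is negative. Note also that $\mu_p\beta p\ge k\mu_p-\varepsilon'$.

In the second term, indices with $\mu_i\ge\mu_p+2\eta$ have $m_i=b_i=1$. Fewer than $p$ indices have $\mu_p<\mu_i<\mu_p+2\eta$. If $\mu_i<\mu_p$ and $m_i>0$, then (6) applies and gives $\mu_p-\mu_i<\eta$. Thus the second term is at least $\sum_i(\mu_i-\mu_p)_+-3p\eta$. The first claim follows from $S_k(\Sigma)\le k\mu_p+\sum_i(\mu_i-\mu_p)_+$ and $\varepsilon'+4p\eta\le\varepsilon$.

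For the second claim, we may assume that some $m_i$ lies in $(0,1)$. Every such index has $\mu_i<\tau+\eta\le\mu_p+\eta$, so $b_i=\beta$. If $\tau=0$, Lemma 1 bounds the sum by $p\eta$. If $\tau>0$, then $\tau<\mu_r\le1/r$, and (6) gives $\beta\le\beta_r'$. Part 3 of Lemma 1 finishes the proof. ∎

### C.2 Proof of Theorem 3

**Lower bound.** Fix $p<r\le d$ and an $r$-dimensional subspace $T_r\subseteq T$, and put $c=p/r$. Let $C$ be the set of positive semidefinite matrices with trace one and range in $T_r$. Define $H(\Sigma)=(M(\Sigma^{1/2})-cI)_+$. By Brouwer's theorem and (2), some $\Sigma\in C$ minimizes $\langle H(\Sigma),\cdot\rangle$ over $C$.

Since $\operatorname{tr}M\le p$, fewer than $r$ eigenvalues of $M$ exceed $c$. Thus $\ker H$ contains a nonzero vector of $T_r$, and the minimum is zero. It follows that $\operatorname{range}\Sigma\subseteq\ker H$, which is an invariant subspace of $M$ on which $M\preceq cI$. Also $S_k(\Sigma)\ge k/r$, because $\Sigma$ has rank at most $r$. Therefore
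$$\overline{\mathrm{TD}}(\Sigma^{1/2})\ge2(1-c)\operatorname{tr}(\Sigma M)\ge2\Big(1-\frac pr\Big)\Big(\frac kr-\varepsilon\Big)_+=2\beta_r\frac pr\Big(1-\frac pr\Big).$$

**Upper bound.** Since $n\ge2d$, there is a linear isometry $J:T\to T^\perp$. Apply Section C.1 to $\Sigma|_T$, and define the orthonormal vectors
$$v_i=\sqrt{b_i}\,e_i+\sqrt{1-b_i}\,Je_i .$$
This is the standard dilation of a positive contraction to a projector. Output $\{v_i:i\in R\}$. The mean probe is
$$M=\sum_im_iv_iv_i^\top=W\,Q_\eta(\Sigma|_T)\,W^\top,\qquad W=B^{1/2}+J(I-B)^{1/2},$$
which is continuous in $Y$. Since $v_i^\top\Sigma v_i=\mu_ib_i$, equation (1) gives
$$\operatorname{tr}(\Sigma M)=\sum_i\mu_im_ib_i,\qquad\overline{\mathrm{TD}}(Y)=2\sum_i\mu_im_i(1-m_i)b_i .$$
Apply Lemma 2 with $\psi(b)=b$ and take limits, noting that $\beta_r'\to\beta_r$. ∎

### C.3 Proof of Theorem 4

**Lower bound.** Fix $p<r\le n$ with $\beta_r>0$. For an $r\times r$ matrix $X\succeq0$ of trace one, let $Y$ have top-left block $Y_0=X/\|X\|$ and zeros elsewhere. Let $U$ be the top-left $r\times r$ block of $\hat Y$. Put $\bar U=\mathbb EU$ and $H=(\bar U+\bar U^\top)/2$.

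By Brouwer's theorem and (2), we can choose $X$ with range in the eigenspace of the smallest eigenvalue $\lambda$ of $H$. Then $\langle Y_0,\bar U\rangle=\lambda\operatorname{tr}Y_0$. Since $\|Y-\hat Y\|\ge\|Y_0-U\|$ and $S_k(Y^\top Y)\ge k/r$, accuracy gives
$$2\lambda\operatorname{tr}Y_0-\mathbb E\|U\|^2\ge\frac kr-\varepsilon=\frac pr\beta_r>0. \tag{7}$$
Hence $\lambda>0$, and $\|\bar Uv\|\ge\lambda\|v\|$ for every vector $v$.

The matrix $L=\bar U^{-1}U$ has mean $I_r$ and rank at most $p$. Since $(\operatorname{tr}L)^2\le p\|L\|^2$, we have $\mathbb E\|L\|^2\ge r^2/p$ (compare [10, 11]). Consequently,
$$\mathbb E\|U\|^2\ge\lambda^2\frac{r^2}p,\qquad\mathbb E\|U-\bar U\|^2\ge\lambda^2\,\mathbb E\|L-I_r\|^2\ge\lambda^2\Big(\frac{r^2}p-r\Big).$$
Write $\lambda=a\,p\,r^{-3/2}$. Using $\operatorname{tr}Y_0\le\sqrt r$, inequality (7) yields $2a-a^2\ge\beta_r$, so $a\ge1-\sqrt{1-\beta_r}$. Therefore
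$$\mathbb E\|\hat Y-\hat Y'\|^2\ge2\,\mathbb E\|U-\bar U\|^2\ge2\big(1-\sqrt{1-\beta_r}\big)^2\frac pr\Big(1-\frac pr\Big).$$

**Upper bound.** Apply Section C.1 with $d=n$. Put $a_i=1-\sqrt{1-b_i}$ and output
$$\hat Y=Y\sum_{i\in R}a_ie_ie_i^\top .$$
This matrix has rank at most $p$. Its mean $Y\big(I-(I-B)^{1/2}\big)Q_\eta(\Sigma)$ is continuous in $Y$. Since $2a_i-a_i^2=b_i$,
$$\mathbb E\|Y-\hat Y\|^2=1-\sum_i\mu_im_ib_i,\qquad\mathbb E\|\hat Y-\hat Y'\|^2=2\sum_i\mu_im_i(1-m_i)a_i^2 .$$
Apply Lemma 2 with $\psi(b)=(1-\sqrt{1-b})^2$ and take limits. ∎
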